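\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bd}{{\boldsymbol{d}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bF}{{\boldsymbol{F}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
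\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\weak}{\Rightarrow}
\newcommand{\hM}{\widehat{M}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Efficient estimation without mixed normality}\\[2mm]
{\bfseries\Large and the critical Heston model}
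\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study local asymptotic minimax estimation under local asymptotic quadraticity, with errors normalized by the observed information. Suppose that the parameter is scalar, that the limiting standard error is integrable, and that the normalized maximum likelihood estimator (MLE) becomes standard normal for distant local parameters. We prove that the MLE is minimax for all bounded continuous bowl-shaped losses if and only if local asymptotic mixed normality holds. For a loss for which it is not minimax, the minimax risk lies strictly between the Gaussian bound and the maximal risk of the MLE, and every minimax estimator in the limit experiment is Bayes for a proper prior. This happens for every such loss for the mean reversion parameter of a continuously observed critical Heston model with known diffusion parameters and Feller ratio greater than one. In this model we construct an estimator of all four drift parameters which attains the exact local asymptotic minimax risk under quadratic loss. The risk is characterized variationally, and for large Feller ratios its first-order term is given by an explicit Sturm--Liouville problem.
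\end{abstract}

\section{Introduction}

The model of Heston \cite{Hes} is a standard description of an asset with stochastic volatility. The log-price $X$ and the variance factor $Y$ solve
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
with independent Wiener processes $W,B$ and a fixed initial value with $Y_0>0$. The constants $\sigma_1,\sigma_2>0$ and $\varrho\in(-1,1)$ are known, the path is observed on $[0,T]$, and the drift parameter $\btheta=(a,\alpha,b,\beta)$ is unknown. We assume that the Feller ratio $\nu:=2a/\sigma_1^2$ exceeds one. The cases $b>0$, $b=0$ and $b<0$ are called subcritical, critical and supercritical. We ask how well $\btheta$ can be estimated near a critical point, and by which estimator.

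Extending the work of Overbeck \cite{Ove} on $Y$, Benke and Pap \cite{BenPap} proved local asymptotic normality (LAN) for $b>0$, and local asymptotic mixed normality (LAMN) in $(b,\beta)$ for $b<0$. In these cases the maximum likelihood estimator (MLE) is efficient by the theory of H\'ajek \cite{Haj}, Le Cam and Yang \cite{LeCamYang} and Jeganathan \cite{Jeg}. For $b=0$ they obtained only local asymptotic quadraticity (LAQ) of the full model, which gave no optimality result for $(b,\beta)$. The limit law of the MLE is known, see Barczy and Pap \cite{BarPap}. Recent work treats LAN for a sampled ergodic $Y$ (Ning \cite{Ning}) and limit laws of estimators near criticality (Anne et al.\ \cite{Anne}).

The same difficulty arises at the unit root of an autoregression. For general LAQ families, Greenwood and Wefelmeyer \cite{GreWef} showed that the Gaussian minimax bound remains a lower bound if errors are normalized by the observed information. They noted that estimators of maximum likelihood type fail to attain it, and obtained a sharp bound by passing to sequential sampling. Gushchin \cite{Gus} and Ploberger and Phillips \cite{PloPhi} established optimality properties of such estimators in an averaged or almost everywhere sense. These results do not determine the minimax risk for a fixed observation period, nor whether the MLE attains it.

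Our first main result is a converse to the efficiency theorem under LAMN (Theorems \ref{main} and \ref{asymp}). Let the parameter be scalar, let the limiting information $J$ satisfy $\EE(J^{-1/2})<\infty$, and let the limit experiment be normal at infinity (Definition \ref{infty}). Then the MLE is locally asymptotically minimax for all bounded continuous bowl-shaped losses \emph{only if} LAMN holds. For each such loss, either the MLE has constant risk equal to the Gaussian bound, or
\[
\text{Gaussian bound}<\text{minimax risk}<\text{maximal risk of the MLE}.
\]
In the second case there is a least favourable \emph{probability} distribution on the unbounded local parameter space, and minimax estimators are Bayes for it. We also show, in every dimension and without moment conditions, that mixed normality is equivalent to attainability of the Gaussian bounds, provided that losses may depend on the information matrix (Theorem \ref{attain}).

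Our second main result concerns \eqref{SDE} at $b=0$ (Theorem \ref{heston}). Under normalized quadratic loss, the local asymptotic minimax risks for $b$, $\beta$ and $\btheta$ are
\[
M(\nu),\qquad 1+\varrho^2(M(\nu)-1),\qquad 3+M(\nu),
\]
where $M(\nu)>1$ depends only on $\nu$. A single estimator, which uses no unknown parameter, attains all three. For $b\ne0$ it equals the MLE with probability tending to one. At $b=0$ the MLE is inefficient for $b$ and $\btheta$, and also for $\beta$ unless $\varrho=0$.

We have no closed form for $M(\nu)$ or for the prior. Theorem \ref{large} identifies $\lim_{\nu\to\infty}\nu(M(\nu)-1)$ and shows that, in this limit, at least half of the excess risk of the MLE is removed.

\section{Quadratic experiments}

Write $\RR_+:=[0,\infty)$, $\RR_{++}:=(0,\infty)$ and $\HH:=\RR\times\RR_{++}$. The standard normal density is $\varphi$, and $\weak$ denotes convergence in law. The spaces of continuous functions with compact support and of those vanishing at infinity are $C_c$ and $C_0$.

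\begin{Def}
A quadratic experiment is a family $\cE=\{\QQ_\bh:\bh\in\RR^p\}$ of probability measures with $\QQ_\bh=L_\bh\cdot\QQ_\bzero$, where
\[
L_\bh=\exp\bigl\{\bh^\top\bDelta-\tfrac12\bh^\top\bJ\bh\bigr\}
\]
and $\bJ$ is a random symmetric positive definite matrix. It is mixed normal if, under $\QQ_\bzero$, the conditional law of $\bDelta$ given $\bJ$ is $\cN_p(\bzero,\bJ)$.
\end{Def}

Mixed normality holds if and only if $\cL(\bJ\,|\,\QQ_\bh)$ does not depend on $\bh$. Indeed, both properties say that $\EE_\bzero(L_\bh\,|\,\bJ)=1$ for all $\bh$.

\begin{Def}
A family $(\PP_{\btheta,T})$ is LAQ at $\btheta$ with limit $\cE$ and scaling matrices $\br_T$ if there are statistics with $(\bDelta_T,\bJ_T)\weak\cL((\bDelta,\bJ)\,|\,\QQ_\bzero)$ under $\PP_{\btheta,T}$ such that, for bounded $(\bh_T)$, the points $\btheta+\br_T\bh_T$ eventually lie in the parameter set and
\[
\log\frac{\dd\PP_{\btheta+\br_T\bh_T,T}}{\dd\PP_{\btheta,T}}
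=\bh_T^\top\bDelta_T-\tfrac12\bh_T^\top\bJ_T\bh_T+\mathrm{o}_{\PP_{\btheta,T}}(1).
\]
It is LAMN if $\cE$ is mixed normal.
\end{Def}

\begin{Rem}\label{third}
We use Le Cam's third lemma in the following form, see \cite[Theorems 2.9 and 2.10]{BenPap}. Let $\xi_T$ take values in a compact metric space, and suppose that $(\bDelta_T,\bJ_T,\xi_T)\weak\mu$ under $\PP_{\btheta,T}$. If $\bh_T\to\bh$, then the limit under $\PP_{\btheta+\br_T\bh_T,T}$ is $L_\bh\cdot\mu$. In particular, the limit of $\xi_T$ is a randomized statistic in $\cE$.
\end{Rem}

In the scalar case $p=1$ put
\[
x:=\Delta/J,\qquad s:=J^{-1/2},\qquad Z_h:=(x-h)/s,\qquad m:=s\,\varphi(Z_0)^{-1}\cdot\QQ_0 .
\]
Thus $x$ is the MLE, $s$ is its standard error, $m$ is a $\sigma$-finite measure, and
\begin{equation}\label{m}
\QQ_h=s^{-1}\varphi(Z_h)\cdot m,\qquad h\in\RR.
\end{equation}

Let $\cW$ be the set of bounded, continuous, even functions $w\not\equiv0$ which are non-decreasing on $\RR_+$ and vanish at $0$. Let $w_2(z):=z^2$. We write estimators as $d=x+sg$, where $g$ is a possibly randomized statistic with values in $[-\infty,\infty]$. For $w\in\cW\cup\{w_2\}$ define
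\[
R_w(h,g):=\EE_h w\bigl(\sqrt J(d-h)\bigr)=\EE_h w(Z_h+g),
\]
\[
\gamma_w:=\int_\RR w\varphi,\qquad M_w:=\inf_g\sup_h R_w(h,g),\qquad \hM_w:=\sup_h R_w(h,0).
\]
These are the Gaussian bound, the minimax risk and the maximal risk of the MLE. The normal probability of an interval of given length strictly decreases as its centre moves away from zero. Hence
\begin{equation}\label{anderson}
\Gamma_w(u):=\int_\RR w(z+u)\varphi(z)\,\dd z>\gamma_w,\qquad 0<|u|\leq\infty.
\end{equation}
For $w\in\cW$ the risk is continuous in $h$, since $h\mapsto L_h$ is continuous in $L^1(\QQ_0)$ by Scheff\'e's lemma.

For a finite measure $\pi$ on $\RR$ let $\cB_w(\pi):=\inf_g\int R_w(h,g)\,\pi(\dd h)$. A \emph{least favourable prior} is a probability measure $\pi$ with $\cB_w(\pi)=M_w$. The posterior mean is
\begin{equation}\label{D}
D_\pi(x,s):=\frac{\int h\,\varphi((x-h)/s)\,\pi(\dd h)}{\int\varphi((x-h)/s)\,\pi(\dd h)}.
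\end{equation}
It is jointly continuous in $(x,s)\in\HH$ and in the probability measure $\pi$, with respect to weak convergence.

\begin{Def}\label{infty}
A scalar quadratic experiment is normal at infinity if $\cL(Z_h\,|\,\QQ_h)\weak\cN(0,1)$ as $|h|\to\infty$. It satisfies condition {\rm(Q)} if $\EE_0(J^{-1})<\infty$ and $h\mapsto\EE_h(Z_h^2)-1$ belongs to $C_0(\RR)$.
\end{Def}

Normality at infinity expresses that the critical point separates two regular regimes. Condition (Q) is needed only for the loss $w_2$.

\section{Attainability of the Gaussian bound}

The first lemma follows the method of Blyth \cite{Bly}; under LAN its conclusion is due to H\'ajek \cite{Haj}. We use two-sided exponential priors. Exponential tilting only shifts a normal density, so the sole error comes from the corner of the prior, and no control of $J$ for large $|h|$ is needed.

\begin{Lem}\label{laplace}
Let $A$ be an event in a scalar quadratic experiment. Suppose that $w\in\cW$ and $\EE_0(s\one_A)<\infty$, or that $w=w_2$ and $\EE_0(s^2\one_A)<\infty$. If
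\[
e(h):=\EE_h\bigl[(w(Z_h+g)-\gamma_w)\one_A\bigr]\leq0\qquad\text{for all }h\in\RR,
\]
then $g=0$ almost surely on $A$, and $e=0$ almost everywhere.
\end{Lem}

\proofstart
We include the randomization in the sample space. For $\vare\in(0,1]$ put $t:=Z_0$, $\tau:=\vare s$ and $q(y):=\ee^{-\tau|y|}\varphi(t-y)$. By \eqref{m}, Fubini's theorem and the substitution $h=sy$,
\[
\int_\RR\ee^{-\vare|h|}e(h)\,\dd h=\int_A H_\vare\,\dd m,\qquad
H_\vare:=\int_\RR q(y)\bigl(w(t-y+g)-\gamma_w\bigr)\dd y .
\]
As $\vare\downarrow0$, we have $H_\vare\to\Gamma_w(g)-\gamma_w$ pointwise. We need an integrable minorant.

Let $w\in\cW$. By symmetry we may assume $t\geq0$. Put $q_0(y):=\ee^{-(\tau\wedge t)y}\varphi(t-y)$. Then
\[
0\leq q_0(y)-q(y)\leq\varphi(t)\ee^{-y^2/2}.
\]
Indeed, for $\tau>t$ the right hand side is $q_0(y)$. For $\tau\leq t$ the difference vanishes on $\RR_+$, and $q_0(y)=\varphi(t)\ee^{(t-\tau)y-y^2/2}$ gives the bound for $y<0$. Since $q_0$ is a multiple of a normal density with variance one, replacing $q$ by $q_0$ makes $H_\vare$ non-negative, by \eqref{anderson}. Thus $H_\vare\geq-\sqrt{2\pi}\,\|w\|_\infty\varphi(t)$, and $\int_A\varphi(t)\,\dd m=\EE_0(s\one_A)<\infty$.

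Let $w=w_2$. Then $g$ is almost surely finite on $A$. Put $S(y):=-q'(y)/q(y)=y-t+\tau\operatorname{sgn}y$. Integration by parts gives $\int(y-t-g)Sq=\int q$ and $\int S^2q=\int q+2\tau\varphi(t)$. Hence
\[
0\leq\int(y-t-g-S)^2q=H_\vare+2\tau\varphi(t).
\]
Thus $H_\vare\geq-2s\varphi(t)$, and $\int_A s\varphi(t)\,\dd m=\EE_0(s^2\one_A)<\infty$.

In both cases Fatou's lemma and monotone convergence yield
\[
0\leq\int_A(\Gamma_w(g)-\gamma_w)\,\dd m\leq\int_\RR e(h)\,\dd h\leq0,
\]
and the assertion follows from \eqref{anderson}.
\proofend

\medskip
The second lemma is proved by Fourier inversion of a Radon transform.

\begin{Lem}\label{radon}
Let $A$ be an event in a scalar quadratic experiment such that $\EE_h[(w(Z_h)-\gamma_w)\one_A]=0$ for all $h\in\RR$ and $w\in\cW$. Then the measure $\QQ_h(A\cap\{J\in\cdot\})$ does not depend on $h$.
\end{Lem}

\proofstart
Let $m_A$ be the image of $\one_A\cdot m$ under $(x,s)$, and let $q(h):=\QQ_h(A)$. The constants and $\cW$ determine finite symmetric measures on $\RR$. Hence, by \eqref{m},
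\[
\int s^{-1}f(Z_h)\,\dd m_A=q(h)\int_\RR f
\]
for every even Borel function $f\geq0$. Integrate over $h$ in a bounded interval $U$ and substitute $c=Z_h$. This gives
\[
\int_\RR f(c)\,m_A(x-cs\in U)\,\dd c=\int_\RR f\int_U q .
\]
Let $\widetilde m$ be the average of $m_A$ and its image under $(x,s)\mapsto(x,-s)$. Taking intervals with rational endpoints, we see that for almost every $c$ the image of $\widetilde m$ under $x+cs$ is $q(h)\,\dd h$.

We use the convention $\eta(x)=\int\ee^{\ii\xi x}\widehat\eta(\xi)\,\dd\xi$. Let $\widehat\eta\in C_c^\infty(\RR\setminus\{0\})$ and $\chi\in C_c^\infty(\RR_{++})$. Define $\eta_c$ by $\widehat\eta_c(\xi):=|\xi|\widehat\eta(\xi)\widehat\chi(c\xi)$. A change of variables shows that
\[
\eta(x)\chi(s)=\int_\RR\eta_c(x+cs)\,\dd c,\qquad(x,s)\in\RR^2 .
\]
The functions $\widehat\eta_c$ have a common compact support, and they and their derivatives decrease rapidly in $c$. So $\int\|\eta_c\|_{L^1}\,\dd c<\infty$. As $q\leq1$, Fubini's theorem applies and gives
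\[
\int\eta(x)\chi(s)\,\dd\widetilde m=\iint\eta_c(h)q(h)\,\dd h\,\dd c=\chi(0)\int\eta q=0 .
\]
By \eqref{m}, the signed measure $m_\chi(\dd x):=\int\chi(s)\,m_A(\dd x,\dd s)$ has uniformly bounded variation on unit intervals. We have shown that its Fourier transform is supported in $\{0\}$. So it has a polynomial density, which must be constant. Since $\chi$ is arbitrary, $m_A$ is invariant under translations of $x$. The assertion follows from \eqref{m}.
\proofend

\medskip
A function is called bowl-shaped if its sublevel sets are closed, convex and symmetric.

\begin{Thm}\label{attain}
{\rm(i)} Let $\cE$ be a scalar quadratic experiment with $\EE_0(J^{-1/2})<\infty$. Let $w\in\cW$, or let $w=w_2$ and assume {\rm(Q)}. Then $M_w\geq\gamma_w$, with equality if and only if $R_w(\cdot,0)\equiv\gamma_w$. Equality holds for all $w\in\cW$ if and only if $\cE$ is mixed normal.

{\rm(ii)} A quadratic experiment of any dimension is mixed normal if and only if, for every bounded measurable loss $\ell(\bJ,\bu)\geq0$ which is bowl-shaped in $\bu$, there is an estimator $\bd$ with
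\begin{equation}\label{gb}
\EE_\bh\ell(\bJ,\bd-\bh)\leq\EE_\bh\int\ell(\bJ,\bu)\,\cN_p(\bzero,\bJ^{-1})(\dd\bu)\qquad\text{for all }\bh\in\RR^p.
\end{equation}
\end{Thm}

\proofstart
(i) Suppose $M_w\leq\gamma_w$. A minimax estimator exists by Theorem \ref{minimax}. Apply Lemma \ref{laplace} to it, with $A$ the whole space. It is then the MLE, and by continuity its risk is identically $\gamma_w$. This proves the first assertion. If equality holds for all $w\in\cW$, then $\cE$ is mixed normal by Lemma \ref{radon}. Conversely, in a mixed normal experiment $Z_h$ is standard normal under $\QQ_h$.

(ii) In a mixed normal experiment $\bd=\bJ^{-1}\bDelta$ gives equality in \eqref{gb}. For the converse, fix $\bh_0$, a vector $\bv\ne\bzero$ and a compact set $C$ of positive definite matrices. The measures $\QQ_{\bh_0+h\bv}$, $h\in\RR$, form a scalar quadratic experiment with $J=\bv^\top\bJ\bv$, and $s$ is bounded on $A:=\{\bJ\in C\}$. For $w\in\cW$ take
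\[
\ell(\bJ,\bu):=\one_C(\bJ)\,w\bigl(\bv^\top\bJ\bu/\sqrt J\bigr).
\]
On this line, \eqref{gb} is the hypothesis of Lemma \ref{laplace} for $d=\bv^\top\bJ(\bd-\bh_0)/J$. That lemma and continuity in $h$ give the hypothesis of Lemma \ref{radon}. So $\QQ_\bh(\bJ\in C)$ is constant on every line, and the law of $\bJ$ does not depend on $\bh$.
\proofend

\begin{Rem}
For $p\geq2$, losses of the form $w(\bJ^{1/2}\bu)$ do not suffice in (ii). Let $x_1\sim\cN(h_1,1)$ and, given $x_1$, let $x_2\sim\cN(h_2,(1+x_1^2)^{-1})$. This experiment is quadratic with $\bJ=\operatorname{diag}(1,1+x_1^2)$, and it is not mixed normal. Yet $\bJ^{1/2}(\bx-\bh)$ is standard normal for every $\bh$.
\end{Rem}

\section{Minimax estimators}

\begin{Thm}\label{main}
Let $\cE$ be a scalar quadratic experiment which is normal at infinity and satisfies $\EE_0(J^{-1/2})<\infty$. Let $w\in\cW$, or let $w=w_2$ and assume {\rm(Q)}. Then exactly one of the following holds.
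\begin{enumerate}
\item[{\rm(I)}] $R_w(h,0)=M_w=\gamma_w$ for all $h\in\RR$.
\item[{\rm(II)}] $\gamma_w<M_w<\hM_w$. A least favourable prior exists, and every minimax estimator is Bayes for it.
\end{enumerate}
If $w=w_2$ and {\rm(II)} holds, then the minimax estimator is almost surely unique, and it equals $D_\pi(x,s)$ for every least favourable prior $\pi$.

The MLE is minimax for all $w\in\cW$ if and only if $\cE$ is mixed normal.
\end{Thm}

In a Gaussian shift, nearly least favourable priors escape to infinity. The next lemma shows that the strict inequality $M_w>\gamma_w$ prevents this, as in concentration-compactness arguments.

\begin{Lem}\label{tight}
Under the assumptions of Theorem \ref{main}, suppose $M_w>\gamma_w$. Let $\pi_n$ be probability measures on $\RR$ with
\[
\liminf_{n\to\infty}\int R_w(h,g)\,\pi_n(\dd h)\geq M_w\qquad\text{for all }g=g(x,s)\in C_c(\HH).
\]
Then $(\pi_n)$ is tight, and all its limit points are least favourable.
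\end{Lem}

\proofstart
For $g\in C_c(\HH)$ we have
\begin{equation}\label{Fh}
R_w(h,g)-R_w(h,0)=\EE_0\Phi_h(x,s),\qquad \Phi_h:=\bigl(w(Z_h+g)-w(Z_h)\bigr)L_h .
\end{equation}
The functions $\Phi_h$ are continuous and vanish outside the support of $g$. In the supremum norm, $h\mapsto\Phi_h$ is continuous and tends to zero as $|h|\to\infty$. By assumption $R_w(\cdot,0)-\gamma_w\in C_0(\RR)$, so also $R_w(\cdot,g)-\gamma_w\in C_0(\RR)$. Every vague limit point $\pi$ of $(\pi_n)$ therefore satisfies
\begin{equation}\label{vague}
M_w-\gamma_w\leq\int\bigl(R_w(h,g)-\gamma_w\bigr)\pi(\dd h),\qquad g\in C_c(\HH).
\end{equation}

The infimum defining $\cB_w(\pi)$ may be taken over $C_c(\HH)$. For $w\in\cW$, approximate a measurable minimizer of the posterior risk almost surely by elements of $C_c(\HH)$ and use bounded convergence. For $w_2$, the integrated risk is the squared norm of $Z_h+g$ in $L^2(\pi(\dd h)\QQ_h)$. Here $Z_h$ has finite norm, and $C_c(\HH)$ is dense among the square integrable functions of $(x,s)$. Thus \eqref{vague} gives
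\[
0<M_w-\gamma_w\leq\cB_w(\pi)-\gamma_w\pi(\RR)\leq(M_w-\gamma_w)\pi(\RR).
\]
Since $M_w\leq\hM_w<\infty$, we get $\pi(\RR)=1$ and $\cB_w(\pi)=M_w$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Suppose that (I) fails. Then $M_w>\gamma_w$ by Theorem \ref{attain}. Theorem \ref{minimax} provides priors with $\cB_w(\pi_n)\to M_w$, so Lemma \ref{tight} gives a least favourable prior $\pi$. If $g$ is minimax, then
\[
M_w=\cB_w(\pi)\leq\int R_w(h,g)\,\pi(\dd h)\leq M_w .
\]
Hence $g$ is Bayes for $\pi$, and its risk equals $M_w$ at $\pi$-almost every $h$. For $w_2$ the weight $J$ is a function of the data, so the almost surely unique Bayes estimator is the posterior mean. Since a minimax estimator exists, it is $D_\pi(x,s)$.

It remains to prove $M_w<\hM_w$. Suppose that the MLE is minimax. Its risk tends to $\gamma_w<M_w$ at infinity, so $\pi$ has compact support. Let $c$ be the largest point of the support. For $h\leq c$, replacing $x$ by $x\wedge c$ lowers the risk by
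\[
\delta(h):=\EE_0\bigl[\bigl(w(Z_h)-w((c-h)/s)\bigr)L_h\one_{\{x>c\}}\bigr].
\]
The integrand is non-negative and continuous in $h$. So $\delta\geq0$, and $\delta$ is lower semicontinuous by Fatou's lemma.

Choose $z>0$ with $w(z)>0$. By normality at infinity, $\QQ_h(Z_h>z)>0$ for some $h>c$. Since $Z_c\geq Z_h$ and the measures are equivalent, $\QQ_c(Z_c>z)>0$. Hence $\delta(c)>0$. So $\delta$ is positive on some interval $(c-\vare,c]$, which has positive $\pi$-measure. This contradicts the Bayes property of the MLE, and (II) follows.

Thus the MLE is minimax exactly in case (I). The last assertion follows from Theorem \ref{attain}(i).
\proofend

\section{Local asymptotic minimax risk}

Let a scalar family be LAQ at $\theta$ with limit $\cE$ and scaling constants $r_T\ne0$. We may assume $J_T>0$, and we put $x_T:=\Delta_T/J_T$ and $s_T:=J_T^{-1/2}$. The local asymptotic risk of possibly randomized estimators $\widetilde\theta_T$ is
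\begin{equation}\label{lar}
\cR_w(\widetilde\theta):=\lim_{c\to\infty}\limsup_{T\to\infty}\sup_{|h|\leq c}
\EE_{\theta+r_Th,T}\biggl[c\wedge w\biggl(\frac{\widetilde\theta_T-\theta-r_Th}{r_Ts_T}\biggr)\biggr].
\end{equation}
Estimators which minimize $\cR_w$ are called locally asymptotically minimax, or efficient. Estimators are \emph{of maximum likelihood type} if $r_T^{-1}(\widetilde\theta_T-\theta)-x_T\to0$ in $\PP_{\theta,T}$-probability.

\begin{Thm}\label{asymp}
Let $w\in\cW\cup\{w_2\}$. The minimum of $\cR_w$ is $M_w$, and estimators of maximum likelihood type have $\cR_w=\hM_w$. If $\cE$ is normal at infinity and $\EE_0(J^{-1/2})<\infty$, then the following hold.
\begin{enumerate}
\item[{\rm(i)}] Estimators of maximum likelihood type are efficient for all $w\in\cW$ if and only if the family is LAMN at $\theta$.
\item[{\rm(ii)}] Assume {\rm(Q)} and case {\rm(II)} for $w_2$, and let $\pi$ be least favourable. Then $\widetilde\theta_T$ is efficient for $w_2$ if and only if
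\[
r_T^{-1}(\widetilde\theta_T-\theta)=D_\pi(x_T,s_T)+\mathrm{o}_{\PP_{\theta,T}}(1).
\]
\end{enumerate}
\end{Thm}

\proofstart
Write $\widetilde\theta_T=\theta+r_T(x_T+s_Tg_T)$. Every sequence $T\to\infty$ has a subsequence along which $(x_T,s_T,g_T)\weak(x,s,g)$ in $\HH\times[-\infty,\infty]$ under $\PP_{\theta,T}$. Along it, by Remark \ref{third}, the expectation in \eqref{lar} tends to $R_{c\wedge w}(h,g)$, uniformly in $|h|\leq c$. Therefore
\begin{equation}\label{lower}
\cR_w(\widetilde\theta)\geq\sup_hR_w(h,g)\geq M_w .
\end{equation}
The first inequality is an equality if no subsequence is needed. Taking $g=0$ gives the value $\hM_w$.

Represent a minimax $g$ as a function of $(x,s,U)$, with $U$ independent and uniform. It is an almost sure limit of continuous real functions $g_n$. Put $g_T:=g_{n(T)}(x_T,s_T,U)$, where $n(T)\to\infty$ slowly enough. Then $(x_T,s_T,g_T)\weak(x,s,g)$, so the value $M_w$ is attained.

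Now (i) follows from Theorem \ref{main}. In (ii), sufficiency follows from the continuity of $D_\pi$. Conversely, for efficient estimators every limit $g$ in \eqref{lower} is minimax. Then $x+sg=D_\pi(x,s)$ almost surely, and hence $x_T+s_Tg_T-D_\pi(x_T,s_T)\weak0$.
\proofend

\section{The limit experiment for critical Heston models}

For $\nu>0$ let $\cE_\nu$ consist of the laws $\QQ_h$ of
\[
\dd\cY_t=\Bigl(\frac\nu2-h\cY_t\Bigr)\dd t+\sqrt{\cY_t}\,\dd W_t,\qquad \cY_0=0,\quad t\in[0,1].
\]
We recall some standard facts, see Pitman and Yor \cite{PitYor} and Cox et al.\ \cite{CIR}. The experiment $\cE_\nu$ is quadratic, with
\[
\Delta=\frac\nu2-\cY_1,\qquad J=\int_0^1\cY_t\,\dd t .
\]
Under $\QQ_0$ the joint Laplace transform of $(\cY_1,J)$ is the $\nu$th power of a fixed function, so the law $\mu_\nu$ of $(x,s)$ is weakly continuous in $\nu$. Moreover, $\EE_h\ee^{-\lambda J}=\ee^{-\nu\Lambda(h,\lambda)}$ for $\lambda\geq0$, where
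\begin{equation}\label{riccati}
\Lambda(h,\lambda)=\frac12\int_0^1u(t)\,\dd t,\qquad \dot u=\lambda-hu-\frac{u^2}2,\quad u(0)=0 .
\end{equation}
For $\lambda>0$ and $\zeta:=\sqrt{h^2+2\lambda}$, this reads
\begin{equation}\label{explicit}
\ee^{\Lambda(h,\lambda)}=\frac{\zeta+h}{2\zeta}\,\ee^{(\zeta-h)/2}+\frac{\zeta-h}{2\zeta}\,\ee^{-(\zeta+h)/2}.
\end{equation}
Put
\[
V_\nu(h):=\EE_h(J^{-1})=\int_0^\infty\ee^{-\nu\Lambda(h,\lambda)}\,\dd\lambda,\qquad
\Lambda_\nu(h,\lambda):=\nu\Lambda(h,\lambda/\nu).
\]
The function $\Lambda$ is concave in $\lambda$ and vanishes at $\lambda=0$. Hence $\Lambda_\nu$ is non-decreasing in $\nu$, and $\nu V_\nu=\int_0^\infty\ee^{-\Lambda_\nu}\,\dd\lambda$ is non-increasing in $\nu$.

\begin{Lem}\label{V}
All negative moments of $J$ under $\QQ_h$ are locally bounded in $h$, and $V_\nu(h)\to0$ as $h\to-\infty$. The derivative $V_\nu''(h)$ exists and is continuous in $(\nu,h)$. For every $\nu_0>0$,
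\begin{equation}\label{decay}
\sup_{\nu\geq\nu_0}\nu|V_\nu''(h)|\to0\qquad\text{as }|h|\to\infty.
\end{equation}
\end{Lem}

\proofstart
The solution $u$ of \eqref{riccati} is non-negative and non-decreasing, so $hu\leq\lambda$. Let $\cT f$ be the solution of $\dot y+(h+u)y=f$, $y(0)=0$. The operator $\cT$ is linear and positive, and
\[
u=\cT(\lambda+u^2/2),\qquad tu=\cT\bigl(u+t(\lambda+u^2/2)\bigr).
\]
The first identity gives $\cT(u^2)\leq2u$ and $h\cT u\leq u$. The second gives $\cT u\leq u$ on $[0,1]$. So $\cT u\leq ku$ with $k:=1/\max(1,h)$. Differentiating \eqref{riccati} in $h$, we find
\[
\partial_hu=-\cT u,\qquad \partial_h^2u=\cT\bigl(2\cT u-(\cT u)^2\bigr).
\]
Consequently
\begin{equation}\label{Lder}
0\leq-\partial_h\Lambda\leq k\Lambda,\qquad|\partial_h^2\Lambda|\leq2k^2\Lambda .
\end{equation}
Since $(y^2+2y)\ee^{-y/2}\leq4$ on $\RR_+$, this implies
\begin{equation}\label{dom}
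|\partial_h^j\ee^{-\nu\Lambda}|\leq4k^j\ee^{-\nu\Lambda/2},\qquad j=1,2.
\end{equation}

For $h\geq0$, \eqref{explicit} gives $\ee^{-\nu\Lambda}\leq2^\nu\ee^{-\nu(\zeta-h)/2}$. As $\dd\lambda=\zeta\,\dd\zeta$, we obtain $V_\nu(h)\leq C_\nu(1+h)$. The same bound shows that $\EE_h(J^{-n})=\int\lambda^{n-1}\ee^{-\nu\Lambda}\,\dd\lambda/(n-1)!$ is finite. By \eqref{Lder} these moments are non-decreasing in $h$, so they are locally bounded on $\RR$.

For $\lambda>0$ and $h\to-\infty$, the first term of \eqref{explicit} tends to infinity, because $\zeta+h=2\lambda/(\zeta+|h|)$. Hence $V_\nu(h)\to0$ by dominated convergence.

Finally, \eqref{dom} justifies differentiation under the integral and gives the joint continuity of $V_\nu''$. For $\nu\geq\nu_0$ it also gives $\nu|V_\nu''|\leq4k^2\nu V_{\nu/2}\leq4k^2\nu_0V_{\nu_0/2}$. This proves \eqref{decay}.
\proofend

\medskip
Identity \eqref{risk} below is analogous to the formulae for the bias and mean square error of the MLE in Liptser and Shiryaev \cite[Chapter 17]{LipShi}.

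\begin{Pro}\label{Enu}
For every $\nu>0$ the experiment $\cE_\nu$ is normal at infinity and satisfies {\rm(Q)}, with
\begin{equation}\label{risk}
\EE_h(Z_h^2)=1+V_\nu''(h).
\end{equation}
Case {\rm(II)} of Theorem \ref{main} holds for every $w\in\cW\cup\{w_2\}$.
\end{Pro}

\proofstart
Under $\QQ_h$ we have $Z_h=-J^{-1/2}\int_0^1\sqrt{\cY_t}\,\dd W_t$. By scaling, for $h=\pm T$ this has the law of
\[
-\Bigl(\int_0^TY_t\,\dd t\Bigr)^{-1/2}\int_0^T\sqrt{Y_t}\,\dd W_t,\qquad
\dd Y_t=\Bigl(\frac\nu2\mp Y_t\Bigr)\dd t+\sqrt{Y_t}\,\dd W_t,\quad Y_0=0 .
\]
For $h=T$, ergodicity gives $T^{-1}\int_0^TY_t\,\dd t\to\nu/2$ almost surely, see \cite[Theorem 5.3]{BenPap}. For $h=-T$ we have $Y_t=\ee^t\widetilde\cY_{1-\ee^{-t}}$, where $\widetilde\cY$ has law $\QQ_0$. So $\ee^{-T}\int_0^TY_t\,\dd t\to\widetilde\cY_1$, which is gamma distributed and hence positive. In both cases the quadratic variation, with a deterministic normalization tending to zero, has a positive finite limit. By the stable central limit theorem of van Zanten \cite[Theorem 4.1]{Zan}, the self-normalized martingale is then asymptotically standard normal.

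The Cauchy--Schwarz and Burkholder inequalities give
\[
\EE_h(Z_h^4)\leq C\bigl(\EE_h(J^4)\EE_h(J^{-4})\bigr)^{1/2},
\]
which is locally bounded in $h$. Hence $\EE_h(Z_h^2)$ is a locally uniform limit of the continuous functions $\EE_h(Z_h^2\wedge c)$, and it is continuous.

For $w\in\cW\cup\{w_2\}$ put
\[
K_w(z):=\int_z^\infty(y-z)(w(y)-\gamma_w)\varphi(y)\,\dd y,\qquad U_w(h):=\int sK_w(Z_h)\,\dd m .
\]
The function $K_w''=(w-\gamma_w)\varphi$ is even and has integral zero. So $K_w'(0)=0$ and $K_w$ is even. On $\RR_+$ the function $K_w''$ is first negative and then non-negative, and $K_w$, $K_w'$ vanish at infinity. Hence $K_w\geq0$ and $K_w(0)>0$. Moreover, $K_w\leq\|w\|_\infty\varphi$ for $w\in\cW$, and $K_{w_2}=\varphi$. Thus $0\leq U_w\leq C_wV_\nu$ and $U_{w_2}=V_\nu$. By \eqref{m}, Fubini's theorem and two integrations by parts,
\[
U_w''=R_w(\cdot,0)-\gamma_w
\]
in the sense of distributions. For $w_2$ both sides are continuous. This gives \eqref{risk}, and (Q) follows from Lemma \ref{V}.

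In case (I), $U_w$ would be almost everywhere equal to an affine function. It is non-negative and tends to zero at $-\infty$, so it would vanish almost everywhere. This contradicts $\int U_w=\int s^2\,\dd m\cdot\int K_w>0$.
\proofend

\medskip
Write $M(\nu)$, $\hM(\nu)$ and $R_\nu$ for $M_{w_2}$, $\hM_{w_2}$ and $R_{w_2}$ in $\cE_\nu$. We have proved that
\begin{equation}\label{Mnu}
1<M(\nu)=\max_\pi\int\EE_h\bigl[J(D_\pi(x,s)-h)^2\bigr]\pi(\dd h)<\hM(\nu)=1+\max_hV_\nu''(h),
\end{equation}
where $\pi$ runs over the probability measures on $\RR$. For each $\nu$ fix a maximizer $\pi_\nu$, and put $D_\nu:=D_{\pi_\nu}$. The next lemma allows us to estimate $\nu$.

\begin{Lem}\label{stable}
If $\nu_n\to\nu>0$ and $(x_n,s_n)\to(x,s)\in\operatorname{supp}\mu_\nu\subset\HH$, then $D_{\nu_n}(x_n,s_n)\to D_\nu(x,s)$.
\end{Lem}

\proofstart
The sequence $(\cE_{\nu_n})$ is LAQ at $0$ with scaling $1$ and limit $\cE_\nu$. Applying \eqref{lower} to its minimax estimators, along arbitrary subsequences, gives $\liminf M(\nu_n)\geq M(\nu)$.

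Let $g\in C_c(\HH)$. By \eqref{risk} and Lemma \ref{V}, $R_{\nu_n}(\cdot,0)\to R_\nu(\cdot,0)$ uniformly on $\RR$. The functions $\Phi_h$ in \eqref{Fh} form a relatively compact set in the supremum norm, and $\mu_{\nu_n}\weak\mu_\nu$. Hence also $R_{\nu_n}(\cdot,g)\to R_\nu(\cdot,g)$ uniformly. Since $\int R_{\nu_n}(h,g)\,\pi_{\nu_n}(\dd h)\geq M(\nu_n)$, Lemma \ref{tight} applies to $(\pi_{\nu_n})$ in $\cE_\nu$.

So this sequence is tight, and each limit point $\pi$ is least favourable. By uniqueness of the minimax estimator, the continuous functions $D_\pi$ and $D_\nu$ agree on $\operatorname{supp}\mu_\nu$. The joint continuity of \eqref{D} completes the proof.
\proofend

\begin{Rem}
Consider the autoregression $\xi_k=\vartheta\xi_{k-1}+\vare_k$, $k\leq n$, with $\xi_0=0$ and independent standard normal innovations. It is LAQ at $\vartheta=1$, see \cite{Jeg}. With $r_n=-1/(2n)$ its limit is $\cE_{1/2}$, realized by $\cY=W^2/4$. By Theorem \ref{asymp} and Proposition \ref{Enu}, least squares is inefficient at the unit root for every $w\in\cW\cup\{w_2\}$. For $w_2$ the efficient estimator is $1-D_{1/2}(x_n,s_n)/(2n)$, up to asymptotic equivalence.
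\end{Rem}

\section{Efficient estimation in the critical case}

We return to \eqref{SDE}. Put
\[
\bS:=\begin{bmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{bmatrix},\qquad
\bG_T:=\begin{bmatrix}\int_0^TY_t^{-1}\dd t&-T\\-T&\int_0^TY_t\,\dd t\end{bmatrix}.
\]
The observed information is $\bF_T:=\bG_T\otimes\bS^{-1}$. It is almost surely invertible, and the MLE is
\[
\widehat\btheta_T=(\bG_T^{-1}\otimes\bI_2)\Bigl(\int_0^T\frac{\dd Y_t}{Y_t},\ \int_0^T\frac{\dd X_t}{Y_t},\ Y_0-Y_T,\ X_0-X_T\Bigr)^\top .
\]

Let $a>\sigma_1^2/2$ and $b=0$. We use the following result of Benke and Pap \cite[Corollary 6.2 and Theorem 8.1]{BenPap}. The model is LAQ at $\btheta$ with
\[
\br_T=\operatorname{diag}\bigl((\log T)^{-1/2},T^{-1}\bigr)\otimes\bI_2,\qquad
\bJ_T=\br_T\bF_T\br_T,\qquad \bJ_T^{-1}\bDelta_T=\br_T^{-1}(\widehat\btheta_T-\btheta).
\]
In the limit experiment, $\bSigma:=\bJ^{-1}$ and $\bx:=\bJ^{-1}\bDelta$ are given under $\QQ_\bzero$ by
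\begin{equation}\label{limit}
\bSigma=\operatorname{diag}\Bigl(a-\frac{\sigma_1^2}2,\ \frac1{A^\circ}\Bigr)\otimes\bS,\qquad
\bx=\Bigl(\bxi^\top,\ \frac{a-Y^\circ_1}{A^\circ},\ \frac{\alpha-X^\circ_1}{A^\circ}\Bigr)^\top .
\end{equation}
Here $(Y^\circ,X^\circ)$ solves \eqref{SDE} with $b=\beta=0$ and initial value $(0,0)$, $A^\circ:=\int_0^1Y^\circ_t\,\dd t$, and $\bxi\sim\cN_2(\bzero,(a-\sigma_1^2/2)\bS)$ is independent of $(Y^\circ,X^\circ)$.

For a non-empty set $I\subset\{1,2,3,4\}$ of coordinates of $(a,\alpha,b,\beta)$, we use the Wald loss
\[
\ell_{I,T}(\bu):=\bu_I^\top\bigl((\bF_T^{-1})_{II}\bigr)^{-1}\bu_I
\]
and the local asymptotic risk
\[
\cR_I(\widetilde\btheta):=\lim_{c\to\infty}\limsup_{T\to\infty}\sup_{\|\bh\|\leq c}
\EE_{\btheta+\br_T\bh,T}\bigl[c\wedge\ell_{I,T}(\widetilde\btheta_T-\btheta-\br_T\bh)\bigr].
\]
The Gaussian bound for this loss is $|I|$. Let $\omega_I:=1$ if $3\in I$, let $\omega_I:=\varrho^2$ if $I\cap\{3,4\}=\{4\}$, and let $\omega_I:=0$ otherwise.

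To define the estimator, put
\[
x_T:=T\widehat b_T,\qquad s_T:=T\sqrt{(\bF_T^{-1})_{33}},\qquad \bv:=(0,0,1,\varrho\sigma_2/\sigma_1)^\top .
\]
Let $\widehat\nu_T$ be $\max(1,2\widehat a_T/\sigma_1^2)$ rounded up to a multiple of $1/\lceil T\rceil$; the rounding only serves to ensure measurability. Set
\begin{equation}\label{star}
\btheta_T^*:=\widehat\btheta_T+\frac{D_{\widehat\nu_T}(x_T,s_T)-x_T}{T}\,\one_{\{|x_T|\leq\sqrt T\}}\,\bv .
\end{equation}

\begin{Thm}\label{heston}
Let $\nu=2a/\sigma_1^2>1$, $b=0$ and $\alpha,\beta\in\RR$.
\begin{enumerate}
\item[{\rm(i)}] For every $I$,
\[
\min_{\widetilde\btheta}\cR_I(\widetilde\btheta)=\cR_I(\btheta^*)=|I|+\omega_I\bigl(M(\nu)-1\bigr),\qquad
\cR_I(\widehat\btheta)=|I|+\omega_I\bigl(\hM(\nu)-1\bigr),
\]
where $1<M(\nu)<\hM(\nu)$ are given by \eqref{Mnu}.
\item[{\rm(ii)}] Estimators $\widetilde b_T$ minimize $\cR_{\{3\}}$ if and only if $T(\widetilde b_T-b_T^*)\to0$ in $\PP_{\btheta,T}$-probability.
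\item[{\rm(iii)}] Let $w\in\cW$, and replace $\ell_{\{3\},T}$ by $w(\ell_{\{3\},T}^{1/2})$. Then the minimal local asymptotic risk is $M_w$ and that of the MLE is $\hM_w$, both computed in $\cE_\nu$. They satisfy $\gamma_w<M_w<\hM_w$.
\end{enumerate}
If instead $\nu>1$ and $b\ne0$, then $\PP_{\btheta,T}(\btheta_T^*=\widehat\btheta_T)\to1$.
\end{Thm}

\proofstart
We first decompose the limit experiment. Put $x:=x_3$ and $s:=\bSigma_{33}^{1/2}$. Taking $\cY=Y^\circ/\sigma_1^2$ in \eqref{limit} shows that $(x,s)$ has law $\mu_\nu$ under $\QQ_\bzero$. The matrix $\bSigma$ is a function of $s$, and its third column is $s^2\bv$. Thus
\begin{equation}\label{orth}
\bv^\top\bJ\bu=u_3/s^2,\qquad\bu\in\RR^4 .
\end{equation}
Write $\bh=h\bv+\bh'$ and $\bx=x\bv+\bx'$, where $h:=h_3$, so that $h_3'=x_3'=0$. We have
\[
x_4'=-\frac{\sigma_2\sqrt{1-\varrho^2}}{A^\circ}\int_0^1\sqrt{Y_t^\circ}\,\dd B_t,
\]
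and $B$ is independent of $Y^\circ$. Hence, under $\QQ_\bzero$ and given $(x,s)$, the vector $\bx'$ is centred normal with covariance $\bSigma':=\bSigma-s^2\bv\bv^\top$. On the coordinates $1,2,4$ this matrix is the inverse of the corresponding block of $\bJ$. By \eqref{orth},
\[
L_\bh=\exp\bigl\{(hx-h^2/2)/s^2\bigr\}\exp\bigl\{\bh'^\top\bJ\bx'-\tfrac12\bh'^\top\bJ\bh'\bigr\}.
\]
So under $\QQ_\bh$ the pair $(x,s)$ is distributed as in $\cE_\nu$ with parameter $h$, and conditionally $\bx'\sim\cN_4(\bh',\bSigma')$.

The limiting loss is $\bu_I^\top(\bSigma_{II})^{-1}\bu_I$. A direct computation from \eqref{limit} gives $s^2\bv_I^\top(\bSigma_{II})^{-1}\bv_I=\omega_I$, and therefore $\operatorname{tr}((\bSigma_{II})^{-1}\bSigma'_{II})=|I|-\omega_I$. The estimator $\bx+sg(x,s)\bv$ has error $s(Z_h+g)\bv+(\bx'-\bh')$. Conditioning on $(x,s)$, we find that its risk is
\begin{equation}\label{vecrisk}
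|I|+\omega_I\bigl(R_\nu(h,g)-1\bigr).
\end{equation}

For a lower bound, let $h\sim\pi_\nu$, and let the three free coordinates of $\bh'$ be independent $\cN(0,n)$ variables, independent of $h$. Then $h$ and $\bh'$ are also independent a posteriori. The posterior covariance of $\bh$ is
\[
\operatorname{Var}(h\,|\,x,s)\,\bv\bv^\top+\bSigma_n',
\]
where $\bSigma_n'$ is a function of $s$ which increases to $\bSigma'$ as $n\to\infty$. The marginal law of $(x,s)$ does not depend on $n$, and under it $s^{-2}\operatorname{Var}(h\,|\,x,s)$ has mean $M(\nu)$. So the Bayes risks tend to $\omega_IM(\nu)+|I|-\omega_I$. This is a lower bound for the maximal risk of every randomized estimator in the limit experiment.

We now prove (i). As $\br_T$ is diagonal, $\ell_{I,T}(\br_T\bu)=\bu_I^\top((\bJ_T^{-1})_{II})^{-1}\bu_I$. Regard $(\br_T^{-1}(\widetilde\btheta_T-\btheta))_I$ as an element of the one-point compactification of $\RR^I$, to which the truncated loss extends continuously. The subsequence argument leading to \eqref{lower} then gives $\cR_I(\widetilde\btheta)\geq|I|+\omega_I(M(\nu)-1)$.

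Under $\PP_{\btheta,T}$ we have $\widehat\nu_T\to\nu$ in probability and $(x_T,s_T)\weak(x,s)$. In particular, the indicator in \eqref{star} tends to one in probability. By Lemma \ref{stable} and the continuous mapping theorem,
\[
\br_T^{-1}(\btheta_T^*-\btheta)\weak\bx+(D_\nu(x,s)-x)\bv,\qquad \br_T^{-1}(\widehat\btheta_T-\btheta)\weak\bx,
\]
jointly with $(\bDelta_T,\bJ_T)$. By Remark \ref{third}, the local asymptotic risks are the maximal risks of these limits. They are given by \eqref{vecrisk}, which proves (i).

For (ii) and (iii), consider the scalar family $t\mapsto\PP_{\btheta+t\bv,T}$. By \eqref{orth} and the continuous mapping theorem, $\bv^\top\bJ_T\bv-s_T^{-2}$ and $\bv^\top\bDelta_T-x_Ts_T^{-2}$ tend to zero in probability. So this family is LAQ at $0$ with scaling $1/T$, limit $\cE_\nu$ and statistics $(x_T,s_T)$. Lemma \ref{stable} gives $Tb_T^*-D_\nu(x_T,s_T)\to0$ in probability. Theorem \ref{asymp} now yields the necessity in (ii) and the lower bound in (iii). Sufficiency in (ii) follows from (i) and contiguity.

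The attaining estimators in the proof of Theorem \ref{asymp}, as well as $\widehat b_T$, depend on the data only through $(x_T,s_T)$. Since the law of $(x,s)$ under $\QQ_\bh$ depends only on $h_3$, they have the same local asymptotic risk in the full model. Together with Proposition \ref{Enu}, this proves (iii).

Finally, for $b\ne0$ we have $\widehat b_T\to b$ in probability, see \cite{BarPap}. So the indicator in \eqref{star} vanishes with probability tending to one.
\proofend

\section{Large Feller ratios}

Eigenvalue problems are known to govern second-order minimax risks in regular models, see Levit \cite{Lev} and Bickel \cite{Bic}. Here one governs $M(\nu)$ as $\nu\to\infty$. Put
\[
\psi(h):=\Bigl(\frac12\int_0^1(1-t)\ee^{-ht}\,\dd t\Bigr)^{-1}=\frac{2h^2}{h-1+\ee^{-h}},
\]
\[
\kappa:=\sup\Bigl\{\int_\RR\bigl(\psi''f^2-4\psi f'^2\bigr):f\in C_c^\infty(\RR),\ \int_\RR f^2=1\Bigr\}.
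\]

\begin{Thm}\label{large}
As $\nu\to\infty$,
\[
\nu(M(\nu)-1)\to\kappa,\qquad\nu(\hM(\nu)-1)\to\max\psi'' .
\]
Moreover, $0<\kappa\leq\frac12\max\psi''$.
\end{Thm}

\proofstart
By \eqref{riccati}, $\Lambda$ is smooth on $\RR\times\RR_+$ and $\partial_\lambda\Lambda(h,0)=1/\psi(h)$. So $\Lambda_\nu\to\lambda/\psi$ locally uniformly, together with all derivatives, and
\begin{equation}\label{sandwich}
\Lambda\leq\Lambda_\nu\leq\lambda/\psi,\qquad\nu\geq1 .
\end{equation}
By \eqref{dom} and dominated convergence, $\nu V_\nu\to\psi$ and $\nu V_\nu''\to\psi''$ locally uniformly. By \eqref{decay} the second convergence is uniform on $\RR$. With \eqref{Mnu}, this gives the limit for $\hM(\nu)$.

Next we bound $\kappa$. The explicit formula shows that $\psi(h)=\mathrm{O}(1+|h|)$, that $\psi''$ is integrable, and that $\int\psi''=2$. Logarithmic cut-offs give $f_n\in C_c^\infty(\RR)$ with $0\leq f_n\leq1$, $f_n\to1$ pointwise and $\int\psi f_n'^2\to0$. Hence $\kappa>0$. Since $\psi\geq0$, Taylor's formula gives $\psi'^2\leq2\psi\max\psi''$. Therefore
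\[
\int(\psi''f^2-4\psi f'^2)=\int(-2\psi'ff'-4\psi f'^2)\leq\int\frac{\psi'^2}{4\psi}f^2\leq\frac12\max\psi''\int f^2 .
\]

The lower bound for $M(\nu)$ is of van Trees type, cf.\ Gill and Levit \cite{GilLev}. Let $f\in C_c^\infty(\RR)$ with $\int f^2=1$. For fixed $(x,s)$ and finite $g$, integration by parts gives
\[
\int f^2\bigl((Z_h+g)^2-1\bigr)\varphi(Z_h)\,\dd h
=\int\bigl(s^2(f^2)''-4sgff'+g^2f^2\bigr)\varphi(Z_h)\,\dd h .
\]
Use $g^2f^2-4sgff'\geq-4s^2f'^2$, take $g$ minimax, and integrate with respect to $s^{-1}\cdot m$. We obtain $M(\nu)-1\geq\int(V_\nu''f^2-4V_\nu f'^2)$. Hence $\liminf\nu(M(\nu)-1)\geq\kappa$.

For the upper bound, let $F(y)=P(\ee^{-y})$, where $P$ is a polynomial with $P(0)=0$. Consider the estimator $x+\nu^{-1}F(J/\nu)$. Since $\partial_hL_h=\sqrt JZ_hL_h$, its risk $R(h)$ satisfies
\begin{equation}\label{corr}
\nu(R(h)-1)=\nu V_\nu''(h)+2\,\partial_h\EE_hF(J/\nu)+\EE_h\bigl[(J/\nu)F(J/\nu)^2\bigr].
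\end{equation}
The differentiation is justified by the local boundedness of $\EE_h(JZ_h^2)=\EE_hJ$.

The last two terms in \eqref{corr} are fixed linear combinations of $\partial_h\ee^{-\Lambda_\nu}$ and $\partial_\lambda\ee^{-\Lambda_\nu}$ at finitely many integers $\lambda\geq1$. By \eqref{Lder} and concavity in $\lambda$, these derivatives are at most $\Lambda_\nu\ee^{-\Lambda_\nu}$ in absolute value. By \eqref{sandwich}, uniformly in $\nu\geq1$, we have $\Lambda_\nu\to\infty$ as $h\to-\infty$ and $\Lambda_\nu\to0$ as $h\to\infty$. Hence \eqref{corr} converges uniformly on $\RR$ to
\[
\Psi(G):=\psi''+2G'+G^2/\psi,\qquad G:=F(1/\psi).
\]
Therefore
\begin{equation}\label{upper}
\limsup_{\nu\to\infty}\nu(M(\nu)-1)\leq\sup_\RR\Psi(G).
\end{equation}

This bound extends to every $G_0\in C_c^\infty(\RR)$. Indeed, $1/\psi$ is a diffeomorphism of $\RR$ onto $\RR_{++}$, so $G_0=F_0(1/\psi)$ with $F_0\in C_c^\infty(\RR_{++})$. Approximating $z\mapsto F_0(-\log z)$ by polynomials in $C^1[0,1]$, we find $F$ as above with $|F-F_0|+|F'-F_0'|\leq\vare\ee^{-y}$. Since $|(1/\psi)'|\leq1/\psi$, it follows that $\sup|\Psi(G)-\Psi(G_0)|=\mathrm{O}(\vare)$.

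It remains to choose $G_0$. Fix $\kappa_1>\kappa$ and $N>0$. Let $f$ solve
\[
4(\psi f')'+\psi''f=\kappa_1f,\qquad f(-N-1)=0,\quad f'(-N-1)=1 .
\]
Then $f>0$ on $(-N-1,\infty)$. Otherwise, multiplying by $f$ and integrating between two zeros would give $\int(\psi''f^2-4\psi f'^2)=\kappa_1\int f^2$ on that interval, which contradicts the definition of $\kappa$ after smoothing. So $G_1:=2\psi f'/f$ is smooth there and satisfies $\Psi(G_1)=\kappa_1$.

Let $\vartheta(h):=\vartheta_0(h/N)$, where $\vartheta_0$ is smooth, vanishes on $[-\frac12,\frac12]$ and equals $\pi/2$ outside $[-1,1]$. Put $G_0:=G_1\cos^2\vartheta$ on $[-N,N]$ and $G_0:=0$ elsewhere. Define $H$ in the same way from $G_1\sin\vartheta\cos\vartheta$. Then
\begin{align*}
\Psi(G_0)&=\kappa_1\cos^2\vartheta+\psi''\sin^2\vartheta-4\vartheta'H-H^2/\psi\\
&\leq\kappa_1\cos^2\vartheta+\psi''\sin^2\vartheta+4\psi\vartheta'^2 .
\end{align*}
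For large $N$ we have $\psi''\leq\kappa_1$ wherever $\vartheta\ne0$, and $\sup\psi\vartheta'^2=\mathrm{O}(1/N)$. Letting $N\to\infty$ and then $\kappa_1\downarrow\kappa$ in \eqref{upper} completes the proof.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A minimax theorem}

We recall the minimax theorem of decision theory. Since our loss depends on the observation, we include the standard argument.

\begin{Thm}\label{minimax}
In a scalar quadratic experiment, let $w\in\cW\cup\{w_2\}$. Then a minimax estimator exists, and $M_w$ is the supremum of $\cB_w(\pi)$ over the finitely supported probability measures $\pi$.
\end{Thm}

\proofstart
Let $\mu$ be the law of $(x,s)$ under $\QQ_0$. Identify $g$ with its conditional law given the sufficient statistic $(x,s)$. These Markov kernels form a convex, weak-$*$ compact subset of the dual of $L^1(\mu;C[-\infty,\infty])$. On it, each $g\mapsto R_{w\wedge c}(h,g)$ is affine and continuous. The supremum of these functions over $(h,c)$ is the maximal risk. It is lower semicontinuous, so it attains its minimum.

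By the theorem of Fan \cite{Fan}, the minimum over a compact convex set and the supremum over a convex set of continuous affine functions can be interchanged. Applied to the finite convex combinations of the functions above, this gives $M_w\leq\sup_\pi\cB_w(\pi)$. The reverse inequality is clear.
\proofend

\end{document}
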